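\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{WISP: A Warm Start Method and the Complexity of Lists and Streams of Weighted Finite Sum Problems with Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex weighted finite sum problems with linear equality constraints are studied in the setting where a stationary point is required for many different weight vectors, as in local regression and cross-validation. For small tolerances, we determine how many single solves such a task costs in the worst case. If an arbitrary set of $M$ weight vectors is known in advance, the answer is the fractional number of supermartingales needed to visit all of them, up to a factor $O(\log M)$. The logarithm is not needed for families of subsamples. If the weight vectors arrive one by one from an arbitrary set of local dimension greater than two, the answer is, up to an absolute constant, the worst case of the same number for supermartingales that respect the order of arrival. For local regression with $d\geq3$ attributes it is of exact order $M^{d/(d+2)}$. All upper bounds are attained by a gradient method with inexact projections that starts each problem from the best stored point. The lower bounds hold for all randomized first order methods.
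\end{abstract}

\section{Introduction}

We study the family of problems
\begin{equation}\label{problem}
\min_{Ax=b} f(x;w):=\sum_{i=1}^N w_if_i(x),
\end{equation}
indexed by weight vectors $w$ from the simplex
$$\Sigma:=\Big\{w\in\R^N \;\Big|\; w\geq0,\ \sum_{i=1}^Nw_i=1\Big\}.$$
The local cost functions $f_i:\R^n\to\R$ are smooth and possibly nonconvex, and $A\in\R^{m\times n}$ has full row rank. The task is to find an approximate stationary point for each of $M$ given weight vectors.

Kreji\'c, Krklec Jerinki\'c, Rapaji\'c and Rute\v{s}i\'c \cite{ipas} proposed the method IPAS for a single problem \eqref{problem} and proved its almost sure convergence. Their motivation for the weights is local regression \cite{cleveland}, where each new data point defines new weights and the model is fitted again. What one pays for in that application is thus a whole stream of problems. Cross-validation, learning curves and data valuation \cite{shapley} lead to lists of such problems that are known in advance. In both cases the question is how much of the work can be shared.

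The cost of one problem is well understood. If the gradients are $L$-Lipschitz, the initial gap is at most $\Delta$ and the tolerance is $\varepsilon$, then the gradient method needs $O(T)$ evaluations, where $T:=L\Delta/\varepsilon^2$, and this order is optimal \cite{carmon}. For equal weights, the optimal number of evaluations of individual functions $f_i$ is also known \cite{spider,dense}. Hence $M$ problems cost between $T$ and $MT$ full evaluations, up to constants.

Most of the theory for many related problems assumes convexity or an exact solver. Concavity of the optimal value in the parameter is used in \cite{giesen} to approximate solution paths. Strongly convex families are treated by Newton continuation in \cite{bergou} and by learning the solution map in \cite{dong}. Warm starts from stored solutions of convex problems are analyzed in \cite{pan}, while \cite{blum} gives competitive strategies for streams when the cost of a solve is the distance to the solution. For nonconvex multiobjective problems there are worst-case bounds for reconstructing a Pareto front \cite{cristofari}, but the weights are not prescribed there. None of these works determines the complexity of a prescribed family of nonconvex problems. The difficulty is that an arbitrarily small change of the weights can destroy a stationary point, so nearby problems need not have nearby solutions.

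Our approach measures work by the decrease of the objective. Since $f(x;w)$ is linear in $w$, a random change of weights with zero mean does not increase the expected objective at the current point. Therefore all problems visited by a martingale of weights, or by a supermartingale if $f_i\geq0$, together cost about as much as one problem. The main point of the paper is the converse: up to the factors stated below, no first order method can share work in a better way.

The contributions are the following.
\begin{itemize}
\item For every finite $W\subset\Sigma$ we define a covering number $\mu(W)$. For small $\varepsilon$, the complexity of solving all $M=|W|$ problems is $\Omega(\mu(W)T)$ and $O(\mu(W)T\log(2M))$, with absolute constants (Theorem \ref{tlist}).
\item For streams from any set $W$ of local dimension greater than two, the complexity for small $\varepsilon$ is determined up to an absolute constant. Starting from the best stored point is optimal, and neither preprocessing nor randomization improves the order (Theorem \ref{tstream}).
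\item For every family of subsamples the complexity is $\Theta(\mu(W)T)$, and it is attained by solving the largest samples first (Corollary \ref{csub}).
\item For local regression with $d\geq3$ attributes, $M$ successive data points cost $\Theta(M^{d/(d+2)}T)$ evaluations once $T$ exceeds a polynomial in $M$ (Theorem \ref{tlocal}).
\end{itemize}

Section 2 introduces inexact projections and the two covering numbers. The method is stated in Section 3. Section 4 proves the upper and lower bounds, Section 5 evaluates them for particular families, and Section 6 lists the questions that remain open.

\section{Preliminaries}

Let $S:=\{x\mid Ax=b\}$, let $\pi_S$ be the orthogonal projection on $S$, and let $P$ be the orthogonal projector on the null space of $A$. As in \cite{ipas}, an inexact projection with tolerance $\eta$ is a point
\begin{equation}\label{inexact}
\tilde\pi_S(y)=y-A^T\tilde\lambda,\qquad \|AA^T\tilde\lambda-Ay+b\|\leq\eta.
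\end{equation}
Put $C_A:=\|A^T(AA^T)^{-1}\|$. Since $\pi_S(y)=y-A^T(AA^T)^{-1}(Ay-b)$, we have
\begin{equation}\label{inexact2}
P\tilde\pi_S(y)=Py,\qquad \dist(\tilde\pi_S(y),S)\leq C_A\eta.
\end{equation}
We call $x$ \emph{$\varepsilon$-stationary for $w$} if
$$\|P\nabla f(x;w)\|\leq\varepsilon\quad\text{and}\quad \dist(x,S)\leq\varepsilon/L.$$

Consider a list $\bw=(w^1,\ldots,w^M)$ of vectors from $\Sigma$. Add a terminal index $\dagger$ with $w^\dagger:=0$. A \emph{tour} is a random sequence $j_1,j_2,\ldots$ in $\{1,\ldots,M,\dagger\}$ that equals $\dagger$ after a bounded number of steps and satisfies, componentwise,
\begin{equation}\label{tour}
\E(w^{j_{k+1}}\mid j_1,\ldots,j_k)\leq w^{j_k},\qquad k\geq1.
\end{equation}
Thus the weights along a tour form a supermartingale, and $\dagger$ is absorbing. The \emph{visit vector} $\alpha\in[0,1]^M$ of a tour has the entries $\alpha_j:=\mathbb P(j_k=j\text{ for some }k)$.

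\begin{lemma}\label{lpoly}
Let $\K$ be the set of pairs $(v,\alpha)$ such that $v\in\Sigma$ and $\alpha$ is the visit vector of a tour with $\E(w^{j_1})\leq v$. Put $\K(v):=\{\alpha\mid(v,\alpha)\in\K\}$.
\begin{itemize}
\item[a)] Deleting repeated visits from a tour gives a tour. The set $\K$ is a polytope, and $0\in\K(v)$ for all $v\in\Sigma$.
\item[b)] If $\alpha\in\K(w^j)$, then $\alpha$ stays in $\K(w^j)$ when $\alpha_j$ is replaced by $1$.
\item[c)] There is $C_\bw$ such that $\dist(\alpha,\K(v'))\leq C_\bw\|v-v'\|$ for all $v,v'\in\Sigma$ and $\alpha\in\K(v)$.
\end{itemize}
\end{lemma}
\begin{proof}
The successive times at which a tour is at a new index or at $\dagger$ are bounded stopping times. By optional sampling, deleting repetitions preserves \eqref{tour}. It also preserves $j_1$ and $\alpha$. There are finitely many sequences without repetitions, and \eqref{tour}, multiplied by the probability of the history, is linear in their law. Hence $\K$ is a projection of a polytope. The tour with $j_1=\dagger$ gives $0\in\K(v)$.

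For b), put the index $j$ in front of the tour. For c), the sets $\K(v)$ are nonempty solution sets of linear inequalities with a fixed matrix and a right-hand side affine in $v$. By Hoffman's theorem \cite{hoffman}, the distance to such a set is at most a constant times the violation of the inequalities.
\end{proof}

The first covering number is
\begin{equation}\label{mu}
\mu(\bw):=\Big(\max_{\text{tours}}\ \min_{1\leq j\leq M}\alpha_j\Big)^{-1}\in[1,M].
\end{equation}
It is the least total mass of tours that visits each index with mass at least one. It does not depend on the order of the list, so we also write $\mu(W)$ for a finite set $W$.

The second number depends on the order. With $F^0:=\one=(1,\ldots,1)^T$, let $\nu(\bw)$ be the maximum of $\sum_{t=1}^Mh_t$ over all $h\in\R_+^M$ and $F^1,\ldots,F^M\in\R_+^N$ such that
\begin{equation}\label{nu}
(w^t)^T(F^s-F^t)\geq h_t,\qquad 0\leq s<t\leq M.
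\end{equation}
This linear program is feasible, and it is bounded because $h_t\leq1$. For an arbitrary set $W\subseteq\Sigma$, let $\nu_M(W)$ be the supremum of $\nu(\bw)$ over the lists of at most $M$ vectors from $W$. A tour is \emph{increasing} if its indices increase strictly until $\dagger$ is reached.

\begin{lemma}\label{ldual}
The number $\nu(\bw)$ is given by \eqref{mu} with the maximum restricted to increasing tours. In particular, $\mu(\bw)\leq\nu(\bw)$.
\end{lemma}
\begin{proof}
Take an increasing tour and a feasible pair $(h,F)$. Put $j_0=0$ and $F^\dagger=0$. By \eqref{tour}, $\E((w^{j_{k+1}})^TF^{j_k})\leq\E((w^{j_k})^TF^{j_k})$. Therefore
$$h^T\alpha\leq\E\sum_{k\geq1}(w^{j_k})^T(F^{j_{k-1}}-F^{j_k})\leq\E((w^{j_1})^T\one)\leq1,$$
which gives $\min_j\alpha_j\leq1/\nu(\bw)$.

Conversely, linear programming duality gives numbers $\xi_{st}\geq0$, $0\leq s<t\leq M$, such that
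$$\sum_t\xi_{0t}=\nu(\bw),\qquad m_t:=\sum_{s<t}\xi_{st}\geq1,\qquad \sum_{t>s}\xi_{st}w^t\leq m_sw^s\quad(s\geq1).$$
Summing the coordinates in the last inequality yields $\sum_{t>s}\xi_{st}\leq m_s$. Start at $t$ with probability $\xi_{0t}/\nu(\bw)$, move from $s$ to $t$ with probability $\xi_{st}/m_s$, and move to $\dagger$ otherwise. This is an increasing tour, and $\alpha_t=m_t/\nu(\bw)\geq1/\nu(\bw)$ by induction on $t$.
\end{proof}

\section{The Method}

The method stores every returned point together with the values of all local cost functions at that point. When a new weight vector is received, the new objective is therefore known at all stored points without further evaluations. The best of them is taken as the starting point. Gradient steps with inexact projections are then made until the step becomes short. The iterates may be infeasible.

\medskip
\noindent{\bf Algorithm 1: WISP} (Warm start with Inexact projections from Stored Points)
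\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Input: $x^0\in S$ and $L,\varepsilon,\eta>0$. Store $x^0$ and $f_1(x^0),\ldots,f_N(x^0)$. Set $t=1$.
\item[\textbf{S1}] \textit{Next problem.} Receive $w^t$. Stop if there is none.
\item[\textbf{S2}] \textit{Warm start.} Let $x$ minimize $f(\cdot\,;w^t)$ over $\{x^0,\ldots,x^{t-1}\}$.
\item[\textbf{S3}] \textit{Trial point.} Compute $\bar x=\tilde\pi_S(x-\nabla f(x;w^t)/L)$ according to \eqref{inexact}.
\item[\textbf{S4}] \textit{The update.} If $L\|\bar x-x\|>\varepsilon$, set $x=\bar x$ and go to S3.\\
Otherwise return $x^t=x$, store it with $f_1(x^t),\ldots,f_N(x^t)$, increase $t$ by one and go to S1.
\end{itemize}

\noindent{\bf Remark.} In a stream the order of the problems is imposed. If the set $W$ is known in advance, we may choose the order. In general we draw independent tours that attain the maximum in \eqref{mu} and solve the problems in the order of their first appearance. This order depends only on $W$, so computing it requires no evaluations.

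\section{Complexity analysis}

\begin{assumption}\label{A1}
Each $f_i$ is nonnegative on $\R^n$, has an $L$-Lipschitz gradient and satisfies $f_i(x^0)\leq\Delta$ at a given point $x^0\in S$.
\end{assumption}

This is Assumption A1 of \cite{ipas}, with the common lower bound shifted to zero and the initial gap named. It implies $\|\nabla f(x;w)\|^2\leq2Lf(x;w)$. We assume that $T=L\Delta/\varepsilon^2\geq1$.

An \emph{oracle call} at any $x\in\R^n$ returns all values $f_i(x)$ and gradients $\nabla f_i(x)$. Lower bounds for this oracle also apply to methods that evaluate only a subsample in each call. For a finite set $W$, let $\Q(W,T)$ be the least number of calls with which some randomized method returns, with probability at least $2/3$, an $\varepsilon$-stationary point for every $w\in W$. The method must do so in every dimension, for all $A,b$, and for all functions satisfying Assumption A\ref{A1}.

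For an arbitrary set $W$, define $\Q_M^{\rm str}(W,T)$ in the same way for streams of at most $M$ vectors from $W$. The stream is fixed together with the functions, but $w^{t+1}$ is revealed only after the point for $w^t$ has been returned. In both models the method knows $W$, $M$, $A$, $b$, $L$, $\Delta$ and $\varepsilon$. By rescaling, the complexities depend on $L,\Delta,\varepsilon$ only through $T$.

We begin with the upper bounds. Let $h_t$ be the decrease of $f(\cdot\,;w^t)/\Delta$ between step S2 and the return of $x^t$.

\begin{lemma}\label{ldescent}
Suppose that Assumption A\ref{A1} holds and $C_A\eta\leq\varepsilon/(16L\sqrt T)$. Then WISP returns an $\varepsilon$-stationary point for each vector of a list $\bw$ of length $M$. The numbers of oracle calls and of inexact projections are each at most $M+1+4T\sum_th_t$, and $\sum_th_t\leq\nu(\bw)$.
\end{lemma}
\begin{proof}
By \eqref{inexact2}, all iterates are within distance $C_A\eta$ of $S$. With $g=\nabla f(x;w^t)$ we thus have
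$$\bar x-x=-Pg/L+e,\qquad Pe=0,\qquad\|e\|\leq2C_A\eta.$$
In particular $\|Pg\|\leq L\|\bar x-x\|$, so the returned points are $\varepsilon$-stationary.

Suppose that $f(x;w^t)\leq\Delta$, which holds after step S2. Then $\|g\|\leq\varepsilon\sqrt{2T}$. If the step is accepted, smoothness gives
\begin{align*}
f(\bar x;w^t)-f(x;w^t)&\leq g^T(\bar x-x)+\frac L2\|\bar x-x\|^2=-\frac L2\|\bar x-x\|^2+g^Te+L\|e\|^2\\
&\leq\frac{\varepsilon^2}{L}\Big(-\frac12+\frac{\sqrt2}{8}+\frac1{64}\Big)\leq-\frac{\Delta}{4T}.
\end{align*}
Hence the bound $f(x;w^t)\leq\Delta$ persists, and at most $4Th_t$ steps are accepted. There is one more call and projection for each problem, and one call at $x^0$. Finally, by step S2 the vectors $F^t=(f_i(x^t)/\Delta)_{i=1}^N$, $t\geq1$, satisfy \eqref{nu}.
\end{proof}

\begin{lemma}\label{ltour}
Under the assumptions of Lemma \ref{ldescent}, let WISP follow a tour that is independent of its earlier work, skipping the problems already solved. Then the expected sum of the numbers $h_t$ over this tour is at most $1$.
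\end{lemma}
\begin{proof}
Condition on the earlier work. For $w\in\R_+^N$, let $V_k(w)$ be the minimum of $\sum_iw_if_i(x)/\Delta$ over the points $x$ stored after $k$ steps of the tour. The function $V_k$ is nonnegative, concave and nondecreasing, and it is determined by $j_1,\ldots,j_k$. Step $k$ contributes $V_{k-1}(w^{j_k})-V_k(w^{j_k})$ to the sum. Jensen's inequality and \eqref{tour} give $\E V_k(w^{j_{k+1}})\leq\E V_k(w^{j_k})$. Hence the expected sum is at most $\E V_0(w^{j_1})\leq1$.
\end{proof}

We now turn to the lower bounds. The instances have $x^0=0$ and no constraints. Any constraints can be imposed on extra variables that do not enter the functions. In the rest of this section, $c$ and $C$ denote positive absolute constants.

The basic element is a function that reveals random directions one at a time. This device and the normalization of the variables go back to \cite{woodworth,carmon}, and smooth indicators of progress are used in \cite{arjevani}. We need a version split in two parts. One part carries the decrease but reveals nothing new. The other reveals the next direction but has bounded amplitude, so it can be switched on and off.

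For $u\in\R^D$, a unit vector $a\in\R^D$ called a \emph{key}, and $\theta\in(0,1]$, put
$$s_a(u):=\frac{a^Tu}{\sqrt{1+\|u\|^2}},\qquad \rho_\theta(u):=2\big(\sqrt{\theta^2+\|u\|^2}-\theta\big).$$
Then $|s_a|<1$, the gradient and Hessian of $s_a$ have norms at most $C$, and $\|\nabla^2\rho_\theta\|\leq2/\theta$. If $a$ is uniform on the sphere, Chebyshev's inequality gives, for fixed $u$ and $\vartheta>0$,
\begin{equation}\label{cheb}
\mathbb P(s_a(u)\geq\vartheta)\leq1/(D\vartheta^2).
\end{equation}

\begin{lemma}\label{lkey}
Let $s=s_a(u)\leq1/2$ and $\kappa\geq0$, and suppose that $\kappa\geq9$ if $s\geq-\theta$. Then $G:=\nabla\rho_\theta(u)-\kappa\nabla s_a(u)$ satisfies $\|G\|\geq1$.
\end{lemma}
\begin{proof}
With $\beta=\sqrt{1+\|u\|^2}$ we have $\nabla s_a(u)=a/\beta-su/\beta^2$. If $s\leq0$ and $\|u\|\geq\theta$, then $u^T\nabla s_a(u)=s/\beta^2\leq0$, so $u^TG\geq\sqrt2\|u\|$.

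If $s\geq0$ and $\|u\|\geq1$, then $0\leq a^Tu\leq\|u\|/\sqrt2$. The components orthogonal to $a$ therefore satisfy $\|u^\perp\|\geq\|u\|/\sqrt2$ and $\|G^\perp\|\geq2\|u^\perp\|/\sqrt{\theta^2+\|u\|^2}\geq1$.

In the remaining cases $\|u\|\leq1$, $s\geq-\theta$ and $s^2\leq1/2$. Hence
$a^TG\leq2-9(1-s^2)/\beta\leq2-9/(2\sqrt2)<-1$.
\end{proof}

\begin{lemma}\label{lmix}
Let $\gamma_k$ and $\phi_k$, $k=1,\ldots,K$, be $C^2$ functions of the $k$-th block of variables, defined on the whole space, with $0\leq\gamma_k\leq1$. Suppose that their values, gradients and Hessians have norms at most $B$. Then
$$\Phi:=\sum_{k=1}^K\phi_k\gamma_k\prod_{l<k}(1-\gamma_l)$$
has gradient and Hessian bounded by a constant that depends only on $B$.
\end{lemma}
\begin{proof}
Let $C_B$ denote constants that depend only on $B$. Since $\gamma_k\geq0$, we have $\|\nabla\gamma_k\|^2\leq2B\gamma_k$. Let $\Phi_{>k}$ be the same sum formed from the blocks after $k$, so that $|\Phi_{>k}|\leq B$. Then
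$$\nabla_k\Phi=G_k\prod_{l<k}(1-\gamma_l),\qquad G_k:=\gamma_k\nabla\phi_k+(\phi_k-\Phi_{>k})\nabla\gamma_k,$$
and $\|G_k\|^2\leq C_B\gamma_k$. The gradient bound follows from $\sum_k\gamma_k\prod_{l<k}(1-\gamma_l)\leq1$.

The diagonal blocks of the Hessian have norms at most $C_B$. The vector $G_k$ does not depend on the blocks $l<k$. So the block $(k,l)$ has squared norm at most $C_B\gamma_l\gamma_k\prod_{i<k,\,i\neq l}(1-\gamma_i)$. Apart from $C_B$, this is the probability that independent trials with success probabilities $\gamma_i$ have their first two successes at $l$ and $k$. These probabilities sum to at most one.
\end{proof}

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. A \emph{lock} of length $K$ has keys $a_1,\ldots,a_K$ and the variable $u=(u_1,\ldots,u_K)\in(\R^D)^K$. With $s_k=s_{a_k}(u_k)$, it consists of the functions
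\begin{gather*}
p(u):=\sum_{k=1}^K\int_{s_k}^1\big(18\Psi(s)+36\Psi'(s)\big)\,ds,\qquad \rho(u):=\sum_{k=1}^K\rho_1(u_k),\\
q(u):=9\sum_{k=1}^K(1-s_k)(1-\Psi(s_k))\prod_{l<k}\Psi(s_l).
\end{gather*}

\begin{lemma}\label{llock}
Every lock has the following properties.
\begin{itemize}
\item[a)] $0\leq p\leq50K$, $0\leq q\leq18$, $\|\nabla p\|^2\leq CK$ and $\|\nabla q\|\leq C$. The Hessians of $p$, $q$ and $\rho$ have norms at most $C$.
\item[b)] If $\alpha\geq1/2$ and $\|\nabla(\alpha p+q+\rho)(u)\|<1$, then $s_K>1/2$.
\item[c)] Let $s_k<1/4$ for all $k>\tau$. Near $u$, the function $p$ is unchanged if any keys $a_k$ with $k>\tau$ are replaced by zero. The same holds for $q$ and the keys with $k>\tau+1$.
\end{itemize}
\end{lemma}
\begin{proof}
The functions $p$ and $\rho$ are separable, and Lemma \ref{lmix} applies to $q$ with $\gamma_k=1-\Psi(s_k)$. This gives a). Part c) holds because $\Psi$ vanishes below $1/4$.

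For b), suppose that $s_K\leq1/2$ and let $k$ be the first index with $s_k\leq1/2$. Then $q=9(1-s_k)(1-\Psi(s_k))+\Psi(s_k)q_{>k}$, where $q_{>k}\in[0,18]$ does not depend on $u_k$. Therefore, with $\Psi$ and $\Psi'$ evaluated at $s_k$,
$$\frac{\partial(\alpha p+q)}{\partial s_k}\leq-9\Psi-18\Psi'-9(1-\Psi)+18\Psi'=-9.$$
By Lemma \ref{lkey}, the gradient in $u_k$ has norm at least $1$, a contradiction.
\end{proof}

Both hard instances depend on a small number $\ell>0$ and contain a variable $y\in\R^N$ that identifies the problem being solved. Put
$$\delta:=50\|\Psi'\|_\infty\ell,\qquad\chi_w(y):=1-\Psi(\|y-w\|/\delta).$$
The function $\chi_w$ equals $1$ for $\|y-w\|\leq\delta/4$ and $0$ for $\|y-w\|\geq\delta/2$. Its gradient and Hessian have norms at most $C/\ell$ and $C/\ell^2$. The part of $f_i$ that depends on $y$ will be
$$\tfrac12\|y-e_i\|^2+\ell^2\sum_j\chi_{w^j}(y)G_j,$$
where $e_i$ is the $i$-th coordinate vector and $G_j\in[0,50]$ does not depend on $y$. If the distances between the vectors $w^j$ exceed $\delta$, the supports of the functions $\chi_{w^j}$ are disjoint. Then $\nabla_yf(x;w^j)$ differs from $y-w^j$ by at most $\ell$ in norm. Since $2\ell\leq\delta/4$, we obtain
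\begin{equation}\label{gate}
\|\nabla f(x;w^j)\|<\ell\quad\Longrightarrow\quad\chi_{w^j}(y)=1.
\end{equation}

Let us first consider a finite set $W=\{w^1,\ldots,w^M\}$. The minimax theorem applied to \eqref{mu} gives $h^*\in\R^M_+$ with $\sum_jh_j^*=\mu(W)$ and $\alpha^Th^*\leq1$ for all visit vectors. We put $h_j:=h_j^*+1/M$, so that
\begin{equation}\label{budget}
h_j>0,\qquad\sum_jh_j\geq\mu(W),\qquad\alpha^Th\leq2\quad\text{for all }(v,\alpha)\in\K.
\end{equation}
Problem $j$ will have its own lock, with a decrease of order $h_j$. Adding these locks would make the initial gap of order $\mu(W)$. We combine them instead through a smoothed support function of $\K$,
\begin{equation}\label{psi}
\psi(z,r):=\max_{(v,\alpha)\in\K}\Big\{r^T\alpha-z^Tv-\frac12\|v\|^2-\frac12\sum_jh_j\alpha_j^2\Big\},\qquad z\in\R^N,\ r\in\R^M.
\end{equation}
Take locks $(p_j,q_j,\rho)$ of lengths $K_j:=\lfloor h_j/(50\ell^2)\rfloor$ with keys $a_{j,k}$. For $x=(y,z,u^1,\ldots,u^M)$ put $r_j:=h_j+\ell^2p_j(u^j/\ell)\in[h_j,2h_j]$ and
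\begin{equation}\label{hardlist}
f_i(x):=\tfrac12\|y-e_i\|^2+z_i+\psi(z,r)+\tfrac12+\ell^2\sum_{j=1}^M\Big(\chi_{w^j}(y)q_j(u^j/\ell)+\rho(u^j/\ell)\Big).
\end{equation}
We write $s_{j,k}:=s_{a_{j,k}}(u^j_k/\ell)$.

\begin{lemma}\label{llist}
If $\ell$ is small enough in terms of $W$, then for every $D$ and all keys the functions \eqref{hardlist} satisfy Assumption A\ref{A1} with $\Delta=6$ and an absolute constant $L$. Moreover, $\|\nabla f(x;w^j)\|<\ell$ implies $s_{j,K_j}>1/2$.
\end{lemma}
\begin{proof}
Since $(e_i,0)\in\K$, we have $z_i+\psi(z,r)+1/2\geq0$, and so $f_i\geq0$. By \eqref{budget}, $\psi(0,r)\leq4$. Hence $f_i(0)\leq5+18\ell^2\leq6$.

The objective in \eqref{psi} is strongly concave. So it has a unique maximizer $(v,\alpha)$, and $\nabla\psi=(-v,\alpha)$. Adding the optimality conditions at two points $x,x'$ and applying the Cauchy--Schwarz inequality gives
$$\|v-v'\|^2+\sum_jh_j(\alpha_j-\alpha_j')^2\leq\|z-z'\|^2+\sum_j\frac{(r_j-r_j')^2}{h_j}\leq C\|x-x'\|^2.$$
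The last step uses $\|\nabla r_j\|^2\leq C\ell^2K_j\leq Ch_j$. The gradient of $\psi(z,r)$ in $u^j$ is $\alpha_j\nabla r_j$, and
$$\|\alpha_j\nabla r_j-\alpha_j'\nabla r_j'\|^2\leq Ch_j(\alpha_j-\alpha_j')^2+C\|u^j-(u^j)'\|^2.$$
Summing over $j$ shows that $\psi(z,r)$ has a $C$-Lipschitz gradient in $x$. The same holds for the other terms of \eqref{hardlist}, by Lemma \ref{llock} a) and the disjointness of the supports.

Now let $\|\nabla f(x;w^j)\|<\ell$. Then $\|w^j-v\|=\|\nabla_zf(x;w^j)\|<\ell$. We claim that $\alpha_j\geq1/2$. The vector $\alpha$ maximizes $J(\alpha)=\sum_l(r_l\alpha_l-h_l\alpha_l^2/2)$ over $\K(v)$, and $J$ is $2\|h\|$-Lipschitz on $[0,1]^M$. By Lemma \ref{lpoly} c), there is $\hat\alpha\in\K(w^j)$ within $C_\bw\ell$ of $\alpha$. Replacing $\hat\alpha_j$ by $1$ keeps this vector in $\K(w^j)$. Since $r_j\geq h_j$, it increases $J$ by at least $h_j(1-\hat\alpha_j)^2/2$. The new vector is within $C_\bw\ell$ of $\K(v)$. The optimality of $\alpha$ therefore gives
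$$h_j(1-\hat\alpha_j)^2/2\leq4\|h\|C_\bw\ell,$$
and the claim follows for small $\ell$.

By \eqref{gate}, the gradient of $f(x;w^j)$ in $u^j$ equals $\ell(\alpha_j\nabla p_j+\nabla q_j+\nabla\rho)(u^j/\ell)$. Lemma \ref{llock} b) completes the proof.
\end{proof}

\begin{theorem}\label{tlist}
There is an absolute constant $c>0$ such that for every set $W\subset\Sigma$ of $M$ vectors and all $T\geq T_0(W)$,
$$c\,\mu(W)\,T\leq\Q(W,T)\leq M+1+24\,\lceil\mu(W)\ln(6M)\rceil\,T.$$
The upper bound is attained by WISP and holds for all $T\geq1$.
\end{theorem}
\begin{proof}
Draw $I=\lceil\mu(W)\ln(6M)\rceil$ independent optimal tours. They miss some index with probability at most $M(1-1/\mu(W))^I\leq1/6$. By Lemma \ref{ltour} and Markov's inequality, the total normalized decrease exceeds $6I$ with probability at most $1/6$. The upper bound follows from Lemma \ref{ldescent}.

For the lower bound use \eqref{hardlist} with $\varepsilon=\ell/2$, so that $T=24L/\ell^2$. For small $\ell$ we have $\sum_jK_j\geq\mu(W)/(100\ell^2)$. Consider a method that makes at most $Q<\sum_jK_j$ calls. Draw the keys independently and uniformly from the unit sphere.

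Say that a call \emph{selects} $j$ if $\|y-w^j\|\leq\delta/2$. Each call selects at most one index. At any moment, let $\tau_j$ be the number of earlier calls that selected $j$. Define an auxiliary run in which each call is answered with some keys replaced by zero. These are the keys $a_{j,k}$ with $k>\tau_j+1$ if the call selects $j$, and those with $k>\tau_j$ otherwise.

When a point is chosen in the auxiliary run, the keys $a_{j,k}$ with $k>\tau_j$ have not been used. Conditionally on the past they are still uniform. By \eqref{cheb} and a union bound, the following event has probability at least $0.9$ for large $D$: every queried or returned point satisfies $s_{j,k}<1/4$ for all $j$ and $k>\tau_j$.

On this event the auxiliary answers are the true ones. This follows from Lemma \ref{llock} c) and the fact that $\chi_{w^j}$ vanishes near a point that does not select $j$. By induction the two runs coincide. At the end, $\tau_j<K_j$ for some $j$. The point returned for $w^j$ then has $s_{j,K_j}<1/4$, and by Lemma \ref{llist} it is not $\varepsilon$-stationary. Hence, for some fixed keys, the method fails with probability at least $0.9$.
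\end{proof}

Next we consider streams. If $W$ is small, a method can solve all its problems in advance. The following assumption excludes this. Let $\mathcal P(w,\varrho,\delta)$ be the largest number of points of $W$ that lie within distance $\varrho$ of $w$ and have mutual distances greater than $\delta$.

\begin{assumption}\label{A2}
For all $w\in W$ and $\varrho>0$ there holds $\lim_{\delta\to0}\delta^2\mathcal P(w,\varrho,\delta)=\infty$.
\end{assumption}

Fix a list $\bar w^1,\ldots,\bar w^M$ from $W$ and a pair $(h,F)$ that satisfies \eqref{nu} for it, with all $h_t>0$. Put
$$R:=\max_{0\leq t\leq M}\|F^t\|_\infty\geq1,\qquad\varrho:=\frac{\min_th_t}{2R\sqrt N},\qquad\theta:=\frac\ell R.$$
The stream will consist of vectors $w^t\in W$ with $\|w^t-\bar w^t\|\leq\varrho$. They satisfy
\begin{equation}\label{gap}
(w^t)^T(F^s-F^t)\geq h_t/2,\qquad0\leq s<t.
\end{equation}

The idea is to hide one region for each $t$, in which the vector of local costs is $F^t$ plus a lock. By \eqref{gap}, for the weights $w^t$ this region lies below all earlier ones. Its entrance can be found only when $y$ is close to $w^t$.

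Let $x=(y,z^1,u^1,\ldots,z^M,u^M)$ with $z^t\in\R^D$. Take locks of lengths $K_t:=\lfloor h_t/(136\ell^2)\rfloor$ with keys $a_{t,k}$, and one more key $a_{t,0}$ for each $t$. For $k\geq1$ define $s_{t,k}$ as before, and put
$$\sigma_t:=s_{a_{t,0}}(z^t/R),\qquad\gamma_t:=\Psi(\sigma_t),\qquad H_t:=\ell^2(p_t+q_t)(u^t/\ell).$$
Define vectors in $\R^N$ by
$$\Phi^0:=\one,\qquad\Phi^t:=(1-\gamma_t)\Phi^{t-1}+\gamma_t(F^t+H_t\one).$$
Let $\Gamma(s):=\int_0^s\Psi$. Fix a smooth nonincreasing $\varphi:\R\to[0,50]$ whose derivative has compact support and satisfies $\varphi'\leq-9$ on $[-1,1]$. The local cost functions are
\begin{align}
f_i(x):={}&\tfrac12\|y-e_i\|^2+\Phi_i^M+\sum_{t=1}^M\Big(\ell^2\rho(u^t/\ell)+\ell R\,\rho_\theta(z^t/R)\Big)\nonumber\\
&+\sum_{t=1}^M\Big(9\ell R-9\ell^2\Gamma(\sigma_t/\theta)+\ell^2\chi_{w^t}(y)\varphi(\sigma_t/\theta)\Big).\label{hardstream}
\end{align}

\begin{lemma}\label{lstream}
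Suppose that the distances between the vectors $w^t$ exceed $\delta$ and
\begin{equation}\label{small}
10RM\ell\leq1,\qquad136\ell^2\leq\min_th_t.
\end{equation}
Then the functions \eqref{hardstream} satisfy Assumption A\ref{A1} with $\Delta=6$ and an absolute constant $L$. Moreover, if $\|\nabla f(x;w^t)\|<\ell$ and $\sigma_{t'}<1/4$ for all $t'>t$, then $s_{t,K_t}>1/2$.
\end{lemma}
\begin{proof}
By Lemma \ref{llock} a), $0\leq H_t\leq68K_t\ell^2\leq h_t/2\leq1/2$, and the gradient and Hessian of $H_t$ have norms at most $C$. Since $\ell^2\Gamma(\sigma_t/\theta)\leq\ell^2/\theta=\ell R$, we have $f_i\geq0$. Also $f_i(0)\leq3/2+9\ell RM+50\ell^2\leq6$.

To bound the Hessian, write
$$\Phi_i^M-1=\sum_tH_t\gamma_t\prod_{t'>t}(1-\gamma_{t'})+R\sum_t\frac{F_i^t-1}{R}\,\gamma_t\prod_{t'>t}(1-\gamma_{t'}).$$
Lemma \ref{lmix} applies to the first sum with the blocks $(z^t,u^t)$ in reverse order. It applies to the second sum in the variables $z^t/R$, so the second term has Hessian of norm at most $CR/R^2$. The functions $\sigma_t/\theta$ have gradients and Hessians bounded by $C/\ell$ and $C/\ell^2$. Hence each of the other terms of \eqref{hardstream} has Hessian of norm at most $C$. For different $t$ these terms involve different blocks or have disjoint supports. This gives an absolute constant $L$.

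Now let $x$ be as in the last statement. Then $\Phi^M=\Phi^t$ near $x$, and $\chi_{w^t}(y)=1$ by \eqref{gate}. Therefore
$$\nabla_{z^t}f(x;w^t)=\ell\,(\nabla\rho_\theta-\kappa\nabla s_{a_{t,0}})(z^t/R),$$
where
$$\kappa=\frac{\Psi'(\sigma_t)}{\ell R}\Big((w^t)^T(\Phi^{t-1}-F^t)-H_t\Big)+9\Psi(\sigma_t/\theta)-\varphi'(\sigma_t/\theta).$$
The vector $\Phi^{t-1}$ dominates a convex combination of $F^0,\ldots,F^{t-1}$. By \eqref{gap}, the first term of $\kappa$ is nonnegative. So $\kappa\geq0$, and $\kappa\geq9$ if $\sigma_t\geq-\theta$. Lemma \ref{lkey} now forces $\sigma_t>1/2$, and thus $\gamma_t=1$. The gradient in $u^t$ is then $\ell\,\nabla(p_t+q_t+\rho)(u^t/\ell)$, and Lemma \ref{llock} b) applies.
\end{proof}

\begin{theorem}\label{tstream}
There is an absolute constant $c>0$ such that for every $W\subseteq\Sigma$ satisfying Assumption A\ref{A2}, every $M$ and all $T\geq T_0(W,M)$,
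$$c\,\nu_M(W)\,T\leq\Q^{\rm str}_M(W,T)\leq M+1+4\,\nu_M(W)\,T.$$
The upper bound is attained by WISP and holds for every $W$ and all $T\geq1$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{ldescent}. For the lower bound, choose a list $(\bar w^t)$ and a feasible pair $(h,F)$ with $\sum_th_t\geq\nu_M(W)/2$. Delete the entries with $h_t=0$, and write $M$ for the remaining length. Use \eqref{hardstream} with $\varepsilon=\ell/2$, so that $T=24L/\ell^2$.

By Assumption A\ref{A2}, all small $\ell$ satisfy \eqref{small} and
\begin{equation}\label{many}
\ell^2\,\mathcal P(\bar w^t,\varrho,2\delta)\geq60M^2,\qquad t=1,\ldots,M.
\end{equation}
Draw each $w^t$ uniformly from a set that attains $\mathcal P(\bar w^t,\varrho,2\delta)$, and each key uniformly from the sphere, all independently. A fixed point is then within distance $\delta$ of $w^t$ with probability at most $\ell^2/(60M^2)$.

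Consider a method that makes at most $Q<\sum_tK_t$ calls. Round $t$ consists of the calls made after the $(t-1)$-th return, followed by the point returned for $w^t$. We may assume that $w^t$ is revealed at the start of this round. Define an auxiliary run in which the $\tau$-th call of round $t$ is answered after the following changes. The keys $a_{t,k}$ with $k>\tau$ are replaced by zero. For every $t'>t$, the function $\chi_{w^{t'}}$ and all keys $a_{t',k}$ are replaced by zero.

Let $\mathcal E$ be the event that the distances between the vectors $w^t$ exceed $\delta$ and that, in the auxiliary run, the $\tau$-th point of round $t$ satisfies, for all $t$ and $\tau$,
$$s_{t,k}<1/4\quad(k\geq\tau),\qquad\sigma_{t'}<\theta/4\quad\text{and}\quad\|y-w^{t'}\|>\delta\quad(t'>t).$$
The keys and weight vectors in this display have not been used when the point is chosen. There are at most $Q+M$ points, and $Q+2M\leq3M/\ell^2$. Hence the conditions on distances fail with probability at most
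$$(Q+2M)M\cdot\frac{\ell^2}{60M^2}\leq\frac1{20}.$$
By \eqref{cheb}, the other conditions fail with probability at most $1/20$ for large $D$. So $\mathbb P(\mathcal E)\geq0.9$.

On $\mathcal E$, the functions $\gamma_{t'}$, $\Gamma(\sigma_{t'}/\theta)$ and $\chi_{w^{t'}}$ with $t'>t$ vanish near every point of round $t$. Together with Lemma \ref{llock} c), this shows that the auxiliary answers are the true ones, so the two runs coincide. Some round $t$ contains fewer than $K_t$ calls. Its returned point has $s_{t,K_t}<1/4$, and by Lemma \ref{lstream} it is not $\varepsilon$-stationary.

Thus, with probability at least $0.9$, the instance satisfies Assumption A\ref{A1} and the method fails. So it fails with probability at least $0.9$ on some fixed admissible instance. It remains to note that $\sum_tK_t\geq\sum_th_t/(272\ell^2)$.
\end{proof}

\section{Applications}

We first consider subsamples. A nonempty set $\N\subseteq\{1,\ldots,N\}$ defines the objective $|\N|^{-1}\sum_{i\in\N}f_i$, that is, uniform weights on $\N$.

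\begin{corollary}\label{csub}
Let $W$ consist of the uniform weights on $M$ distinct subsamples, and let $\bw$ list them by nonincreasing size. Then $\mu(W)=\nu(\bw)$ and, for all $T\geq T_0(W)$,
$$c\,\mu(W)\,T\leq\Q(W,T)\leq5\,\mu(W)\,T.$$
The upper bound is attained by WISP in the order $\bw$. In particular:
\begin{itemize}
\item[a)] if no subsample contains another, then $\mu(W)=M$;
\item[b)] for nested subsamples of sizes $N_1<\cdots<N_M$, with $N_0:=0$,
$$\mu(W)=\sum_{k=1}^M\Big(1-\frac{N_{k-1}}{N_k}\Big)\leq1+\ln\frac{N_M}{N_1};$$
\item[c)] for the family of all subsamples, $\mu(W)=\binom{N}{\lceil N/2\rceil}$.
\end{itemize}
\end{corollary}
\begin{proof}
By \eqref{tour}, a zero weight stays zero along a tour. A tour without repetitions therefore moves to strictly smaller subsamples, so it is increasing for $\bw$. Lemmas \ref{lpoly} and \ref{ldual} give $\mu(W)=\nu(\bw)$. The bounds follow from Theorem \ref{tlist} and Lemma \ref{ldescent}, with $T\geq M+1$.

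In case a), a tour visits at most one subsample.

In case b), put $h_k=1-N_{k-1}/N_k$. Apply \eqref{tour} to a coordinate in the smallest subsample. It shows that a tour without repetitions ends after visiting $k$ with conditional probability at least $h_k$. Hence $\sum_k\alpha_kh_k\leq1$ and $\mu(W)\geq\sum_kh_k$. For the converse, start at $M$ with mass $1=h_1$ and at each $k<M$ with mass $h_{k+1}$. Move from $k$ to $k-1$ with probability $1-h_k$, and stop otherwise. This satisfies \eqref{tour} and visits every index with mass one.

In case c), a tour visits at most one subsample of size $\lceil N/2\rceil$, which gives the lower bound. For the converse we use the random chain from Lubell's proof of Sperner's theorem \cite{lubell}. Start from the full sample and delete uniformly chosen elements one at a time. This is a tour, and it visits $\N$ with probability $1/\binom{N}{|\N|}$.
\end{proof}

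Part a) covers cross-validation, including leave-one-out. Under Assumption A\ref{A1} alone, no method gains more than a constant factor over solving the folds separately. By part b), the whole learning curve $N_k=k$, $k=1,\ldots,N$, costs $\Theta(\log N)$ single solves.

The order matters in part b). If the sample sizes increase, then $\nu=M$, as one sees by taking $F_i^t=0$ on the $t$-th subsample and $F_i^t=N$ elsewhere. Since a finite family can be solved in advance in the better order, this example also shows that Assumption A\ref{A2} cannot be dropped from Theorem \ref{tstream}.

We now return to local regression, where the weights depend on a data point $z\in[0,1]^d$.

\begin{assumption}\label{A3}
$W=\{w(z)\mid z\in[0,1]^d\}$, where $w:[0,1]^d\to\Sigma$ is twice continuously differentiable, has positive components and has a Jacobian of rank $d$ everywhere.
\end{assumption}

The assumption holds for the Gaussian kernel weights $w_i(z)\propto\exp(-\|z-\xi_i\|^2/(2\omega^2))$ whenever the training points $\xi_i$ affinely span $\R^d$. Indeed, the derivative of $\sum_iw_i(z)\xi_i$ is their weighted covariance matrix divided by $\omega^2$.

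\begin{theorem}\label{tlocal}
Suppose that Assumption A\ref{A3} holds with $d\geq3$. There are constants $c,C>0$, depending only on the map $w$, such that for all $M$ and all $T\geq CM^8$,
$$c\,M^{d/(d+2)}\,T\leq\Q_M^{\rm str}(W,T)\leq C\,M^{d/(d+2)}\,T.$$
For every $d\geq1$ and $T\geq1$, WISP makes at most $M+1+CM^{d/(d+2)}T$ calls.
\end{theorem}
\begin{proof}
We first bound $\nu_M(W)$ from above. The argument adapts Dudley's way of approximating convex bodies \cite{dudley}. Choose $\Lambda\geq1$ such that $\|\nabla w_i(z)\|$ and $\|\nabla^2w_i(z)\|$ are at most $\Lambda w_i(z')$ for all $i,z,z'$. Let $(h,F)$ satisfy \eqref{nu} for $w^t=w(z_t)$. Put $\phi_t(z)=w(z)^TF^t$ and $v_t=\phi_t(z_t)\in[0,1]$. The gradient and Hessian of $\phi_t$ have norms at most $\Lambda$. So the points
$$\zeta_t:=z_t-\nabla\phi_t(z_t)/(2\Lambda)$$
lie in $[-1/2,3/2]^d$.

Divide this cube into $k^d$ equal cubes, and group the indices $t$ by the cube containing $\zeta_t$. For a group with center $\bar\zeta$, put $E_t:=v_t-\Lambda\|z_t-\bar\zeta\|^2\in[-3d\Lambda,1]$. If $s<t$ are consecutive in this group and $e=z_t-z_s$, then
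\begin{align*}
h_t&\leq\phi_s(z_t)-v_t\leq v_s-v_t+\nabla\phi_s(z_s)^Te+\frac\Lambda2\|e\|^2\\
&=E_s-E_t+2\Lambda(\bar\zeta-\zeta_s)^Te-\frac\Lambda2\|e\|^2\\
&\leq E_s-E_t+2\Lambda\|\bar\zeta-\zeta_s\|^2\leq E_s-E_t+\frac{2d\Lambda}{k^2}.
\end{align*}
The first index of each group has $h_t\leq1$. Summing gives
$$\sum_th_t\leq(2+3d\Lambda)k^d+2d\Lambda M/k^2.$$
The choice $k=\lceil M^{1/(d+2)}\rceil$ yields $\nu_M(W)\leq CM^{d/(d+2)}$. The upper bounds follow from Lemma \ref{ldescent}.

For the lower bound, compose $w$ with a linear map that makes its Jacobian invertible at an interior point. By the inverse function theorem and an affine rescaling, there are $g_1,\ldots,g_N\in\R^d$ such that every point of $[0,1]^d$ equals $\sum_iw_ig_i$ for some $w\in W$. Let $k=\lfloor M^{1/(d+2)}\rfloor$, and pass $k^2$ times through the grid $\{1/k,\ldots,1\}^d$. If the $t$-th point $\zeta_t$ belongs to the $j$-th pass, choose $\bar w^t\in W$ with $\sum_i\bar w_i^tg_i=\zeta_t$ and put
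$$F_i^t:=\kappa\Big(\|g_i-\zeta_t\|^2+1-\frac j{k^2}\Big),\qquad\frac1\kappa:=1+\max_{i,\ \zeta\in[0,1]^d}\|g_i-\zeta\|^2.$$
Then $0\leq F_i^t\leq1-\kappa/k^2$. If $1\leq s<t$ belongs to the pass $j'\leq j$, then
$$(\bar w^t)^T(F^s-F^t)=\kappa\Big(\|\zeta_s-\zeta_t\|^2+\frac{j-j'}{k^2}\Big)\geq\frac\kappa{k^2}.$$
So \eqref{nu} holds with $h_t=\kappa/k^2$ for a list of length $k^{d+2}\leq M$, and $\sum_th_t=\kappa k^d\geq cM^{d/(d+2)}$.

The proof of Theorem \ref{tstream} applies to this list as soon as \eqref{small} and \eqref{many} hold. Here $R=1$ and $\varrho\geq cM^{-2/(d+2)}$. The map $w$ is uniformly bi-Lipschitz on small balls. Hence
$$\mathcal P(\bar w^t,\varrho,2\delta)\geq c(\varrho/\ell)^d\geq cM^{-2}\ell^{-3}.$$
Both conditions therefore hold for $\ell\leq cM^{-4}$, that is, for $T\geq CM^8$.
\end{proof}

\section{Conclusions}

For small tolerances, the cost of solving many nonconvex problems \eqref{problem} is governed by the number of supermartingales needed to visit their weight vectors. The characterization holds up to a logarithmic factor for every finite set of weights. It holds up to an absolute constant for every family of subsamples and for streams under Assumption A\ref{A2}. In each case the bound is attained by warm starts from the best stored point, with inexact projections. For local regression with $d\geq3$ attributes, the optimal average cost of a new data point is a fraction $\Theta(M^{-2/(d+2)})$ of one solve.

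Several questions remain open. We do not know whether the logarithm in Theorem \ref{tlist} can be removed. The lower bounds use a large dimension $n$ and a tolerance that is small in terms of $W$ and $M$, and the bounds for streams concern worst-case rather than independent data points. Finally, we have counted evaluations of the full sum. It would be useful to combine the warm starts with the adaptive sample sizes of \cite{ipas} and to determine the optimal number of evaluations of individual local cost functions.

\end{document}
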